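# Maximal Sequences of the Multilabel Naive Credal Classifier up to a Factor 1+ε in the Equivalent Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximation scheme for the multilabel naive credal classifier of Antonucci and Corani is presented. For any fixed rational equivalent sample size $s>0$ and tolerance $\varepsilon\in(0,1]$, a decision diagram is built in time polynomial in the size of the data set. The diagram accepts all the label sequences that are maximal for $s$, and only sequences that are maximal for $(1+\varepsilon)s$. Already for $s=1$, deciding exactly whether a label state occurs in a maximal sequence is NP-hard, and the running time cannot be made polynomial in $1/\varepsilon$ unless P = NP. The original dominance test is shown to describe a relaxation of the model. For that relaxation, the label-wise task reduces exactly to linearly many univariate convex minimisations.

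*Keywords:* Credal classification, imprecise Dirichlet model, multilabel classification, maximality, approximation schemes.

## 1. Introduction

A *credal classifier* learns a set of distributions from the data and returns the *maximal* classes, namely those that no other class beats under all these distributions [15]. The standard example is Zaffalon's naive credal classifier [17], based on the *imprecise Dirichlet model* (IDM) [16]. Its caution is tuned by the *equivalent sample size* (ESS) $s$.

In *multilabel* problems a prediction is a sequence of $q$ Boolean labels, so there are too many candidates for pairwise comparison. With their *multilabel naive credal classifier* (MNCC), Antonucci and Corani [1] ask instead whether a given state of a label occurs in some maximal sequence. Their main result [1, Theorem 2] is a polynomial-time bound for this task, with no guarantee of tightness.

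Related tasks have been solved for imprecise hidden Markov models [9] and for the robustness of a single most probable configuration [8]. There the local models are specified separately, whereas the MNCC uses the *global* IDM, which links them. Other graphical models have avoided this difficulty by retaining only extreme priors [2, 7]. Further work on cautious multilabel prediction concerns the Hamming and ranking losses, or classifier chains [3, 4, 10]. We know of no later improvement of the bound in [1].

We replace that bound with a two-sided guarantee on the whole set $\mathcal M_s$ of maximal sequences. For fixed $s$ and $\varepsilon$, we compute in polynomial time a decision diagram for a set $\mathcal S$ such that

$$\mathcal M_s\subseteq\mathcal S\subseteq\mathcal M_{(1+\varepsilon)s}.$$

Unless P = NP, the label-wise task admits neither $\varepsilon=0$ nor a polynomial dependence on $1/\varepsilon$. We also show that the formulae of [1] drop one of the IDM constraints, so that its two theorems do not hold as stated. For the relaxed model they describe, we solve the label-wise task exactly, up to univariate convex minimisation.

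Section 2 recalls the MNCC and Section 3 decomposes its dominance test. The results are in Section 4, an example in Section 5, and the conclusions in Section 6. Proofs are collected in the appendix.

## 2. Preliminaries

There are $q\ge2$ Boolean labels: the *superclass* $C_1$ and the *subclasses* $C_2,\dots,C_q$. There are $m\ge1$ features $F_1,\dots,F_m$, each with at least two possible values. The input is a test instance $\boldsymbol f$ and an explicit list of $N\ge1$ complete records. We count records as follows:

- $n_j(b)$ is the number with $C_j=b$;
- $n_{jk}(b)$ is the number with $C_j=b$ and $F_k=f_k$;
- $n_j(a,b)$ is the number with $C_1=a$ and $C_j=b$.

Zero counts are allowed. The MNCC [1] gives each label its own replica of the features and sets

$$P_{\boldsymbol t}(\boldsymbol c,\boldsymbol f)=\frac{n_1(c_1)+st_1(c_1)}{N+s}\prod_{i=2}^q\frac{n_i(c_1,c_i)+st_i(c_1,c_i)}{n_1(c_1)+st_1(c_1)}\prod_{j=1}^q\prod_{k=1}^m\frac{n_{jk}(c_j)+st_{jk}(c_j)}{n_j(c_j)+st_j(c_j)}.$$

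The parameters $\boldsymbol t$ are positive. They satisfy $t_1(0)+t_1(1)=1$, $t_{jk}(b)<t_j(b)$ and, for $i\ge2$, $\sum_bt_i(a,b)=t_1(a)$ and

$$\sum_a t_i(a,b)=t_i(b).\tag{1}$$

We call the products $st(\cdot)$ *masses*. Let

$$R_s(\boldsymbol c',\boldsymbol c''):=\inf_{\boldsymbol t}\frac{P_{\boldsymbol t}(\boldsymbol c',\boldsymbol f)}{P_{\boldsymbol t}(\boldsymbol c'',\boldsymbol f)}.$$

As in [1], $\boldsymbol c'$ *dominates* $\boldsymbol c''$ if $R_s(\boldsymbol c',\boldsymbol c'')>1$. This relation is irreflexive and transitive. The undominated sequences form the set $\mathcal M_s\subseteq\{0,1\}^q$. State $\tilde c$ of $C_l$ occurs in $\mathcal M_s$ if and only if

$$\Gamma_s(l,\tilde c):=\min_{\boldsymbol c'':c''_l=\tilde c}\ \max_{\boldsymbol c'}R_s(\boldsymbol c',\boldsymbol c'')\le1.\tag{2}$$

Theorem 2 of [1] asserts that the output of its Algorithm 1 is an upper bound for $\Gamma_s(l,\tilde c)$.

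## 3. Dominance under the Global IDM

Fix $\boldsymbol c'$ and $\boldsymbol c''$. Let $a:=c_1''$, and let $x$ and $x'$ be the masses of the states $a$ and $\neg a$ of $C_1$. For a label $j$, let $b:=c_j''$.

If $c'_j=b$, the features of $C_j$ cancel in the ratio. Otherwise, let $u$ and $u'$ be the masses of $b$ and $\neg b$. As in [17], the contribution of the features is minimised by $t_{jk}(\neg b)\to0$ and $t_{jk}(b)\to t_j(b)$, which gives

$$G_j^b(u,u'):=\prod_{k=1}^m\frac{n_{jk}(\neg b)}{n_j(\neg b)+u'}\cdot\frac{n_j(b)+u}{n_{jk}(b)+u}.$$

For $j\ge2$, a *split* of $(x,x')$ assigns masses $y,w,v,z$ to the states $(a,b),(a,\neg b),(\neg a,b),(\neg a,\neg b)$ of $(C_1,C_j)$, with $y+w=x$ and $v+z=x'$. Put

$$A:=n_j(c_1',c_j'),\qquad B:=n_j(a,b),\qquad\Delta:=\frac{n_1(a)+x}{n_1(\neg a)+x'}.$$

The ratio is then a product of one *factor* per label. The factor of label $j$ is *trivial*, that is, equal to one, if the sequences agree on both $C_1$ and $C_j$. Table 1 lists the other cases.

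| Type | Condition | Factor |
|---|---|---|
| I | $j=1$, $c_1'=\neg a$ | $G_1^a(x,x')/\Delta$ |
| II | $j\ge2$, $c_1'=a$, $c_j'=\neg b$ | $\frac{A+w}{B+y}\,G_j^b(y+v,w+z)$ |
| III | $j\ge2$, $c_1'=\neg a$, $c_j'=b$ | $\Delta\,\frac{A+v}{B+y}$ |
| IV | $j\ge2$, $c_1'=\neg a$, $c_j'=\neg b$ | $\Delta\,\frac{A+z}{B+y}\,G_j^b(y+v,w+z)$ |

Table 1: The non-trivial factors

Let $\varphi_j(x,x')$ be the logarithm of the $j$-th factor, with the infimum taken over the splits if $j\ge2$. Given $x$ and $x'$, different subclasses are split independently. Hence

$$\log R_s(\boldsymbol c',\boldsymbol c'')=\inf_{\substack{x,x'>0\\x+x'=s}}\ \sum_{j=1}^q\varphi_j(x,x').\tag{3}$$

A non-trivial factor is *void* if it has $A=0$ or contains a function $G$ that vanishes identically. Then $\varphi_j=-\infty$, and $\boldsymbol c'$ does not dominate $\boldsymbol c''$ for any ESS.

## 4. Inference with the MNCC

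### 4.1. Approximating the Maximal Sequences

An *ordered decision diagram* is a layered graph that reads $c_1,\dots,c_q$ in order, follows one arc per label, and finally accepts or rejects. Such diagrams have been used to compile naive Bayes classifiers [5] and to approximate the solutions of knapsack constraints [11].

**Theorem 1.** *Fix rationals $s>0$ and $\varepsilon\in(0,1]$. For every data set and test instance, Algorithm 1 builds, in time polynomial in $q$, $m$ and $N$, an ordered decision diagram whose accepted set $\mathcal S$ satisfies*

$$\mathcal M_s\subseteq\mathcal S\subseteq\mathcal M_{(1+\varepsilon)s}.$$

*The degree of the polynomial is $(2/\varepsilon)^{O(1/\varepsilon)}$.*

The label states occurring in $\mathcal S$ are found by reachability in the diagram. For the task in Eq. (2) we obtain

$$\Gamma_s(l,\tilde c)\le1\ \Longrightarrow\ \tilde c\text{ is reported for }C_l\ \Longrightarrow\ \Gamma_{(1+\varepsilon)s}(l,\tilde c)\le1.$$

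Standard path computations also give a witness sequence for each reported state, count $\mathcal S$, and list it with polynomial delay. All these outputs are exact whenever raising the ESS to $(1+\varepsilon)s$ leaves the maximal set unchanged.

The algorithm uses the constants

$$K:=\lceil3/\varepsilon\rceil,\quad\eta:=s/K,\quad\sigma:=2s,\quad L:=1+\sigma,\quad\nu:=\eta/L,$$

$$\kappa:=\sigma L^2(1+\sigma/\nu),\qquad\theta:=\frac{\eta}{6\kappa K},\qquad H:=\lceil8/\theta\rceil,$$

and the input-dependent quantities $\beta:=\eta/(N+\eta)$ and $\zeta:=\theta\beta/(6q)$. The *grid* consists of the $K$ points $(r\eta,(K+1-r)\eta)$, $r=1,\dots,K$. We write $\vec\varphi_j\in\mathbb R^K$ for the values of $\varphi_j$ on the grid. Vectors are compared and rounded componentwise, $\|\cdot\|$ is the maximum norm, and $\operatorname{osc}V:=\max_rV_r-\min_rV_r$. Sums of sets are Minkowski sums.

**Algorithm 1** (diagram construction).

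1. For each $j$ and each choice of $(c_1',c_1'',c_j',c_j'')$ with a non-void factor, compute $V\in\mathbb Z^K$ such that $\vec\varphi_j-2\zeta\le\zeta V\le\vec\varphi_j$. Take $V=0$ for trivial factors.
2. Collect in $\mathcal L_j(a',a,b)$ the vectors of label $j$ with $c_1'=a'$, $c_1''=a$ and $c_j''=b$. There are at most two.
3. If a list has two comparable vectors, keep only the larger. If it has two incomparable vectors, name them so that $\operatorname{osc}V\le\operatorname{osc}V'$ and put $d:=V'-V$. Take the least integer $e\ge0$ with $\|d\|\le2^eH$, and replace $V'$ by $V+2^e\lfloor d/2^e\rfloor$.
4. Let the node reached by a prefix $(c_1,\dots,c_j)$ be $(j,c_1,\mathcal X_0,\mathcal X_1)$, where $\mathcal X_{a'}:=\sum_{i\le j}\mathcal L_i(a',c_1,c_i)$. Generate the nodes layer by layer, merging equal ones.
5. A node of layer $q$ accepts if and only if every vector in $\mathcal X_0\cup\mathcal X_1$ has a non-positive coordinate.

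The proof rests on two facts. A slight increase of the ESS lowers $\log R_s$ by enough to absorb the relative rounding of step 3. After that rounding, only polynomially many different sets can arise in step 4.

### 4.2. Limits of the Approximation

**Theorem 2.** *Deciding whether some sequence in $\mathcal M_1$ has $c_1=0$ is NP-hard, even with $m=6$ features. Moreover, unless P = NP, no algorithm running in time polynomial in $q$, $m$, $N$ and $1/\varepsilon$ can answer yes whenever $\mathcal M_1$ contains such a sequence and no whenever $\mathcal M_{1+\varepsilon}$ contains none.*

The reduction passes through a game in which one player deletes items and the other seeks a subset with a given sum. Games of this kind are studied in [12], and a similar encoding of hitting sets appears in [6]. The new part is the realisation of the game by a data set of polynomial size.

### 4.3. Solving the Relaxed Task

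Suppose that Eq. (1) is replaced by $t_i(0)+t_i(1)=1$. Denote the resulting infimum by $R_s^\circ$ and the undominated set by $\mathcal M_s^\circ$. Since $R_s^\circ\le R_s$, we have $\mathcal M_s\subseteq\mathcal M_s^\circ$. Define $g_i(b):=\inf_{0<u<s}G_i^b(u,s-u)$ and

$$h_a(x):=\left[\frac{n_1(a)+x}{n_1(\neg a)+s-x}\right]^{q+m-2}\prod_{k=1}^m\frac{n_{1k}(\neg a)}{n_{1k}(a)+x}.$$

The arguments of $G$ in Table 1 no longer depend on the split. So it is optimal to let $y\to x$ and to add no mass to $A$. With $a=c_1''$, this gives

$$R_s^\circ(\boldsymbol c',\boldsymbol c'')=\begin{cases}\displaystyle\prod_{i\ge2:\,c_i'\ne c_i''}\frac{n_i(a,c_i')\,g_i(c_i'')}{n_i(a,c_i'')+s}&\text{if }c_1'=a,\\[3ex]\displaystyle\inf_{0<x<s}h_a(x)\prod_{i\ge2}\frac{n_i(\neg a,c_i')}{n_i(a,c_i'')+x}\prod_{i\ge2:\,c_i'\ne c_i''}g_i(c_i'')&\text{if }c_1'=\neg a.\end{cases}\tag{4}$$

This is the dominance test of [1, Theorem 1]. For it, no bound is needed.

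**Theorem 3.** *Whether an assignment to any subset of the labels extends to a sequence in $\mathcal M_s^\circ$ can be decided exactly from the values of fewer than $4q$ univariate convex minimisations. If, as in [1], each of them is charged a constant number of evaluations of its objective, the time is $O(q(q+m))$.*

Backtracking on prefixes therefore lists $\mathcal M_s^\circ$ with delay $O(q^2(q+m))$ in the same cost model.

## 5. A Demonstrative Example

The following example shows that Eq. (1) matters. Take $q=m=2$, $s=1$ and five records, all with features equal to $\boldsymbol f$. Three have labels $(1,1)$, one has $(1,0)$ and one has $(0,1)$. Using Table 1 together with $w+z\le1-y$ and $x'\le1-y$, we get

$$R_1\big((1,1),(1,0)\big)\ge\inf_{0<y<1}\frac{48}{(1+y)(5-y)^2}=\frac32,$$

$$R_1\big((1,1),(0,0)\big)\ge\inf_{0<y<1}\frac{768}{y(5-y)^4}=3.$$

Thus $\Gamma_1(2,0)\ge3/2$, and the second label is relevant in every maximal sequence.

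On the other hand, $g_2(0)=16/25$. So Eq. (4) gives $24/25$ for the first pair and misses the dominance.

Now run Algorithm 1 of [1] with $l=2$ and $\tilde c=0$, and consider its branch $c_1''=1$. The term for $c_1'=1$ is $\max\{1,24/25\}=1$. The term for $c_1'=0$ compares $(0,0)$ or $(0,1)$ with $(1,0)$. It is at most one, as is seen by letting $\boldsymbol t$ tend to the empirical frequencies. The output is therefore at most one, and it is not an upper bound for $\Gamma_1(2,0)$. For this reason our proofs use neither theorem of [1].

## 6. Conclusions

For fixed $s$ and $\varepsilon$, the maximal sequences of the MNCC can be described in polynomial time up to a factor $1+\varepsilon$ in the ESS. Exact and fully polynomial versions of this guarantee are impossible unless P = NP.

The degree in Theorem 1 is very large, so that result settles approximability rather than providing a practical method. Theorem 3 is the one suited to implementation, although we report no experiments. Lowering the degree and treating deeper trees of labels remain open.

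## Appendix A. Proofs

Theorem 1 needs two preparatory results. For a count $p$, let $\hat p:=p$ if $p\ge1$ and $\hat p:=\nu$ if $p=0$. Put

$$\ell_p(u):=\log\frac{p+u}{\hat p},\qquad\ell_\infty:=0,\qquad\omega_{p,p'}:=\ell_p-\ell_{p'}\quad(p\le p'\le\infty).$$

In particular $\ell_p=\omega_{p,\infty}$ and $\omega_{p,p}\equiv0$.

**Proposition 1.** *Let $\omega=\omega_{p,p'}$ be finite at $u\in[0,\sigma]$. Then $\omega'(u)\ge0$ and $\omega(u)\le\kappa\omega'(u)$. If $u\ge\eta$, then also $\omega(u)\ge0$ and $\ell_p(u)\ge\beta$.*

*Proof.* We have $\omega'(u)=\frac1{p+u}-\frac1{p'+u}\ge0$, and the claims about $\omega$ are trivial for $p=p'$.

If $p\ge1$, then $\omega(0)=0$ and $\omega'\le L^2\omega'(u)$ on $[0,u]$. So $0\le\omega(u)\le\sigma L^2\omega'(u)$.

If $p=0<p'$, then $\omega'(u)\ge1/(\sigma L)$ and $\log(u/\eta)\le\omega(u)\le\log(\sigma/\nu)\le\sigma/\nu$.

Finally, $\ell_p(\eta)\ge\log(1+\eta/N)\ge\beta$ for $1\le p\le N$, and $\ell_0(\eta)=\log L\ge\beta$. □

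Consider a non-void factor. Let $\lambda_j$ be its logarithm after all masses are removed and every count $p$ is replaced by $\hat p$. Define its *gain* as $E:=\lambda_j-\log(\text{factor})$. Put

$$Q:=n_j(\neg b),\qquad\Omega:=\sum_k\omega_{n_{jk}(b),\,n_j(b)},\qquad E_0:=\ell_B(y)-\ell_{n_1(a)}(x)+\ell_{n_1(\neg a)}(x').$$

The gains of the four types are

$$\begin{aligned}
E_{\rm I}&=\ell_{n_1(a)}(x)+\Omega(x)+(m-1)\,\ell_{n_1(\neg a)}(x'),\\
E_{\rm II}&=\ell_B(y)+\Omega(y+v)+m\,\ell_Q(w+z)-\ell_A(w),\\
E_{\rm III}&=E_0-\ell_A(v),\\
E_{\rm IV}&=E_0+\Omega(y+v)+m\,\ell_Q(w+z)-\ell_A(z).
\end{aligned}$$

Since the factor is not void, $A$, $Q$ and $n_1(\neg a)$ are at least one wherever they appear.

For $x,x'>0$, the gain extends continuously to splits with zero masses, with values in $[-\infty,\infty)$. So it attains a finite maximum $\psi_j(x,x')$ over these splits, and $\varphi_j=\lambda_j-\psi_j$. For type I, $\psi_1=E_{\rm I}$. For trivial factors, $\lambda_j=\psi_j=0$.

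**Proposition 2.** *The function $\psi_j$ is non-decreasing in both arguments. If $x,x'\ge\eta$ and $x+x'+2\eta\le\sigma$, then $\psi_j(x,x')\ge0$, with $\psi_j(x,x')\ge\beta$ for types I and II, and*

$$\psi_j(x+\eta,x'+\eta)\ge\Big(1+\frac\eta{6\kappa}\Big)\psi_j(x,x').\tag{A.1}$$

*Proof.* The lower bounds follow from Proposition 1 by taking $y=x$, together with $v=0$ for type III and $z=0$ for type IV.

For types II–IV, regard $E$ as a function of $(y,w,v,z)$, with $x=y+w$ and $x'=v+z$. Then $\partial_yE\ge0$ everywhere. Also $\partial_zE\ge0$ for types II and III, and $\partial_vE\ge0$ for type IV. For type I both partial derivatives are non-negative. This proves monotonicity.

Take a point where $E$ is finite and $x+x'\le\sigma$, and let $\mu$ be the largest partial derivative there. We claim that

$$E\le6\kappa\mu.\tag{A.2}$$

Proposition 1 gives $E_{\rm I}\le\kappa(\partial_xE+\partial_{x'}E)$. After dropping the term $-\ell_A\le0$, it gives $E\le\kappa(\partial_yE+\partial_zE)$ for types II and III. For type III this uses $E_0\le\omega_{B,n_1(a)}(y)+\ell_{n_1(\neg a)}(x')$ and $\omega'_{B,n_1(a)}(y)\le\partial_yE$.

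For type IV, put $X:=n_1(a)+x$ and $X':=n_1(\neg a)+x'$. Then

$$\begin{aligned}
\partial_yE&=\tfrac1{B+y}-\tfrac1X+\Omega'(y+v),&\partial_wE&=\tfrac m{Q+w+z}-\tfrac1X,\\
\partial_vE&=\tfrac1{X'}+\Omega'(y+v),&\partial_zE&=\tfrac1{X'}+\tfrac m{Q+w+z}-\tfrac1{A+z}.
\end{aligned}\tag{A.3}$$

Write $E=[\omega_{B,n_1(a)}(y)+\Omega(y+v)]+\ell_{n_1(\neg a)}(x')+T_1+T_2$, where

$$T_1:=\int_0^z\Big(\frac m{Q+w+\tau}-\frac1{A+\tau}\Big)d\tau,\qquad T_2:=m\log\frac{Q+w}Q-\log\frac X{X-w}.$$

By Proposition 1, the first two terms are at most $\kappa\,\partial_yE$ and $\kappa\,\partial_vE$.

Since $A\le Q$, the integrand of $T_1$ multiplied by $A+\tau$ is non-decreasing in $\tau$. At $\tau=z$ the integrand is at most $\partial_zE\le\mu$. It is therefore at most $L\mu$ throughout, and $T_1\le\sigma L\mu$.

From $\partial_wE\le\mu$ we get $m/Q\le(1+\sigma/Q)(\mu+1/X)$. This implies both $m/Q-1/X\le L\mu+\sigma/(QX)$ and $1/Q\le L(\mu+1/X)$. Moreover, $B+y\le X-w$ gives $w/X^2\le\frac1{B+y}-\frac1X\le\mu$. Hence

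$$T_2\le w\Big(\frac mQ-\frac1X\Big)\le\sigma L\mu+\sigma L\Big(\frac{\mu w}X+\frac w{X^2}\Big)\le3\sigma L\mu.$$

As $\sigma L\le\kappa$, Eq. (A.2) follows.

Now let $f(\tau):=\psi_j(x+\tau,x'+\tau)$ for $\tau\in[0,\eta]$. Start from a maximising split and, for each state of $C_1$, add mass to the coordinate with the larger partial derivative. The two selected derivatives are non-negative, and one of them is $\mu$. So the lower right derivative of $f$ at $\tau$ is at least $f(\tau)/(6\kappa)\ge f(0)/(6\kappa)$. Being non-decreasing, $f$ is differentiable almost everywhere and satisfies $f(\eta)-f(0)\ge\int_0^\eta f'$. This gives Eq. (A.1). □

**Proof of Theorem 1.** Consider a pair $(\boldsymbol c',\boldsymbol c'')$ without void factors. Let $\Phi$ be the least coordinate of $\sum_j\vec\varphi_j$. Let $\vec\psi_j$ collect the values of $\psi_j$ on the grid, and put $\Psi:=\sum_j\|\vec\psi_j\|$. We first show that

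$$\log R_{(1+\varepsilon)s}(\boldsymbol c',\boldsymbol c'')+\theta\Psi\ \le\ \Phi\ \le\ \log R_s(\boldsymbol c',\boldsymbol c'').\tag{A.4}$$

Each point $(x,s-x)$ lies componentwise below the grid point with $r=\lceil x/\eta\rceil$. Monotonicity and Eq. (3) give the right inequality.

A grid point shifted by $(\eta,\eta)$ has total mass $s+3\eta\le(1+\varepsilon)s\le\sigma$. Take the grid point attaining $\Phi$. It maximises $\sum_j\psi_j$ on the grid, and this maximum is at least $\Psi/K$ because the vectors $\vec\psi_j$ are non-negative. By Eq. (A.1), the shift lowers $\sum_j\varphi_j$ by at least $\theta\Psi$. Monotonicity and Eq. (3) give the left inequality.

*First inclusion.* Let $\boldsymbol c''\in\mathcal M_s$. All rounding is downwards. So each vector in the final sets $\mathcal X_0,\mathcal X_1$ of $\boldsymbol c''$ is at most $\zeta^{-1}\sum_j\vec\varphi_j$ for some $\boldsymbol c'$ without void factors. By Eq. (A.4), $\Phi\le0$ for this $\boldsymbol c'$. Hence $\boldsymbol c''$ is accepted.

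*Second inclusion.* When step 3 rounds a vector $V'$, the difference $d$ has coordinates of both signs. Thus $\|d\|\le\operatorname{osc}d\le2\operatorname{osc}V'$. The rounding loss is zero if $e=0$. Otherwise it is less than

$$2^e<2\|d\|/H\le(\theta/2)\operatorname{osc}V'.$$

For the factor represented by $V'$ we have $\zeta\operatorname{osc}V'\le\|\vec\psi_j\|+2\zeta$, and $\theta\le1$. A vector discarded in step 3 lies below the retained one. Consequently, for every non-void factor, its final list contains a vector $\tilde V$ with

$$\zeta\tilde V\ge\vec\varphi_j-3\zeta-(\theta/2)\|\vec\psi_j\|.$$

Let $\boldsymbol c''$ be accepted, and let $\boldsymbol c'\ne\boldsymbol c''$ have no void factor. The sum of the corresponding vectors $\tilde V$ belongs to $\mathcal X_{c_1'}$, so it has a non-positive coordinate. Some factor has type I or II, so $\Psi\ge\beta$. Therefore

$$\Phi\le3q\zeta+\theta\Psi/2=\theta(\beta+\Psi)/2\le\theta\Psi.$$

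By Eq. (A.4), $R_{(1+\varepsilon)s}(\boldsymbol c',\boldsymbol c'')\le1$. Sequences with a void factor never dominate, so $\boldsymbol c''\in\mathcal M_{(1+\varepsilon)s}$.

*Running time.* Step 1 involves $O(q)$ factors. To approximate $\psi_j(x,x')$, try all $y\in\{x/J,2x/J,\dots,x\}$ and $v\in\{x'/J,2x'/J,\dots,x'\}$. Rounding the optimal $y$ and $v$ upwards does not decrease $\ell_B(y)$ or $\Omega(y+v)$. The remaining terms change by $O(m/J)$, because $A,Q\ge1$. So $J=O(m/\zeta)$ suffices, with logarithms evaluated to inverse-polynomial precision.

Since $\|\vec\varphi_j\|=O(m\log(N+1))$, all list vectors and all the numbers $2^e$ are bounded by some integer $U=O(qmN\log(N+1))$. Each set $\mathcal X_{a'}$ thus has at most $(2qU+1)^K$ elements.

It remains to count these sets. A non-empty one is the sum of an integer vector of norm at most $qU$ and of at most $q$ sets $\{0,2^e\hat d\}$, with $\hat d\in\{-H,\dots,H\}^K$. We use the standard subset-sum identity (see [14, Lemma 2.1])

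$$\{0,d\}+\{0,d\}+\{0,d\}=\{0,d,2d,3d\}=\{0,d\}+\{0,2d\}.$$

Apply it until each pair $(e,\hat d)$ occurs at most twice. The total of the numbers $2^e$ is preserved, so all exponents remain at most $\log_2(qU)$. The number of possible sets is therefore at most

$$1+(2qU+1)^K\cdot3^{(2H+1)^K(1+\log_2(qU))}.$$

This is polynomial in $qU$. Hence each layer has polynomially many nodes, and the successors of a node are computed from its two sets in polynomial time. Since $H=O(K^3)$ for fixed $s$, the degree is $(2/\varepsilon)^{O(1/\varepsilon)}$. □

Theorem 2 requires ratios of integer counts to be tuned finely. Below, $W$ is a large integer and the constants in $O(\cdot)$ are absolute.

**Proposition 3.** *(a) For $\pi\in[1/3,2/3]$ and $\xi=O(1)$, one can compute integers with $B_0+B_1=W^2$, $A_0+A_1=W^2+W$, $A_0,B_0=\pi W^2+O(W)$ and*

$$W^2\log\frac{A_0B_1}{A_1B_0}=\xi+O(1/W).$$

*(b) For $|\tau|\le1$, one can write $W^2$, $W^2+W$ and $W^2$ as sums of integers $u_k+u_k'$, $k=1,2,3$, with all parts equal to $W^2/2+O(|\tau|W^2+W)$ and $\sum_k\log(u_k/u_k')=\tau+O(W^{-3})$.*

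*Proof.* (a) Let $j:=\lfloor\pi W\rfloor$, $r:=\lfloor\xi j(W-j)/W\rfloor$, $B_0:=jW-r$ and $A_0:=B_0+j$. Then

$$\frac{A_0}{B_0}=1+\frac1{W-r/j},\qquad\frac{A_1}{B_1}=1+\frac1{W+r/(W-j)}.$$

We have $r/j+r/(W-j)=\xi+O(1/W)$. For $t=W+O(1)$, the derivative of $\log(1+1/t)$ is $-W^{-2}+O(W^{-3})$. The mean value theorem gives the claim.

(b) Let $u_3:=\lfloor W^2/(1+\exp(-\tau))\rfloor$, so that $\log(u_3/u_3')=\tau-\xi/W^2$ for some $\xi=O(1)$. Apply (a) with $\pi=1/2$, and set $(u_1,u_1'):=(B_1,B_0)$ and $(u_2,u_2'):=(A_0,A_1)$. □

**Proof of Theorem 2.** We reduce from the NP-complete problem [13] of deciding whether a graph on $\{1,\dots,p\}$ has a vertex cover of size at most $k_0\le p$.

*The game.* Let $Z:=2p^2+1$. The *items* are the vertices and the edges, with weights

$$\mathrm{wt}(i):=Z(1+Zi+Z^2i^2),\qquad\mathrm{wt}(\{i,i'\}):=1-\mathrm{wt}(i)-\mathrm{wt}(i').$$

Let $S$ be a set of items of total weight $\mathrm{wt}(S)=1$. Reduction modulo $Z$ shows that $S$ contains exactly one edge. Comparing digits in base $Z$ then shows that it contains two vertices, with the same sum and the same sum of squares as the endpoints of that edge. So the sets of weight one are exactly those consisting of an edge and its endpoints.

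In a set meeting all these triples, any edge can be replaced by one of its endpoints. Hence the cover exists if and only if some set $D$ of at most $k_0$ items meets every set of weight one.

Let $\delta_0\le1/2$ be a sufficiently small positive absolute constant, and put $\rho:=\delta_0/(2\sum|\mathrm{wt}|)$, with the sum over all items. There is one subclass per item, plus a constant number of *dummy* subclasses. Take $W$ to be a sufficiently large constant multiple of $\lceil q(k_0+1)/\rho\rceil$. This is polynomial in $p$. All the real parameters below are needed only to inverse-polynomial precision.

Set $n_1(0)=W^2$ and $n_1(1)=W^2+W$. Features $F_1,F_2,F_3$ take their test values in $W^2$, $W^2+W$ and $W^2$ records respectively. Features $F_4,F_5,F_6$ do so in every record. We compare sequences with $c_1''=0$ and $c_1'=1$, at $s=1$.

*The subclasses.* Each subclass $i$ has parameters $|\delta|\le\delta_0$ and $|\xi|,|\chi|\le1$. Define positive $\pi_0,\pi_1$ by $\pi_0+\pi_1=1$ and $1/\pi_1-1/\pi_0=\delta$. Note that $|1/\pi_1-2|\le|\delta|$.

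Choose $B_b=n_i(0,b)$ and $A_b=n_i(1,b)$ by Proposition 3(a), with $\pi=\pi_0$ and target $\xi-\chi$. Then choose $n_{ik}(1)=u_k$ and $n_{ik}(0)=u_k'$, $k\le3$, by Proposition 3(b), so that

$$W^2\log\frac{(A_1+1)\,G_i^0(0,1)}{B_0}=W^2\log\frac{A_1}{B_1}-\chi+O(1/W).$$

The required $\tau$ is $O(\delta_0)$. Up to a factor $1+O(\delta_0)$, the counts $n_i(b)$ then equal $W^2$, while $A_b$, $B_b$ and $n_{ik}(b)$, $k\le3$, equal $W^2/2$.

By Eq. (A.3), both $\partial_wE-\partial_yE$ and $\partial_zE-\partial_vE$ equal $(6-2-3+O(\delta_0))/W^2>0$ at every split. So a factor of type IV is minimised at $y=v=0$. Absorbing the terms $\Delta$ into $h_0$, Eq. (3) becomes

$$W^2\log R_1(\boldsymbol c',\boldsymbol c'')=\inf_{0<x<1}\Big[W^2\log h_0(x)+\sum_{i\ge2}\Lambda^i_{c_i''c_i'}(x)\Big],\tag{A.5}$$

where, omitting the index $i$,

$$\Lambda_{bb}(x):=W^2\log\frac{A_b}{B_b+x},\qquad\Lambda_{b,\neg b}(x):=W^2\log\frac{(A_{\neg b}+1-x)\,G^b(0,1)}{B_b}.$$

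Up to $O(1/W)$, the slope of $\Lambda_{00}$ is $-1/\pi_0$, and that of $\Lambda_{01}$ and $\Lambda_{11}$ is $-1/\pi_1$. Our choices fix the differences at $x=0$. Hence, uniformly on $[0,1]$,

$$\Lambda_{00}-\Lambda_{01}=\xi+\delta x+O(1/W),\qquad\Lambda_{11}-\Lambda_{01}=\chi+O(1/W).\tag{A.6}$$

Moreover, $G^0(0,1)\,G^1(0,1)=\prod_b[n_i(b)/(n_i(b)+1)]^6$, which gives

$$\Lambda_{01}+\Lambda_{10}-\Lambda_{00}-\Lambda_{11}=4-12+O(\delta_0).$$

Together with Eq. (A.6), this implies $\Lambda_{10}<\Lambda_{11}$.

For an item, take $\delta=2\rho\,\mathrm{wt}$, $\xi=-\rho\,\mathrm{wt}$ and $\chi=\rho/(k_0+1)$. For the dummies, take $\xi=-1$, $\chi=0$ and a common $\pi_1$ such that $1/\pi_1-2$ sums to $1+2\rho$ over all the subclasses. The items contribute at most $\delta_0$ to this sum in absolute value. So a large enough constant number of dummies ensures $|\delta|\le\delta_0$ for each of them.

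*The superclass.* Choose $n_{1k}(1)=u_k$ and $n_{1k}(0)=u_k'$, $k\le3$, by Proposition 3(b), so that

$$W^2\log h_0(0)+\sum_i\Lambda^i_{01}(0)=\rho+\frac\rho{2k_0+2}+O(1/W).$$

Each $\Lambda^i_{01}(0)$ is $O(W)$, so the required $\tau$ is $O(q/W)$. Up to $O(q/W)$, the slope of $W^2\log h_0$ is then $2(q+4)-3\cdot2-3=2q-1$, and that of $\sum_i\Lambda^i_{01}$ is $-2(q-1)-1-2\rho$. Therefore

$$W^2\log h_0(x)+\sum_i\Lambda^i_{01}(x)=\frac\rho{2k_0+2}-\rho(2x-1)+O(q/W).\tag{A.7}$$

*The records.* We check that a single data set has all these counts. Divide the records according to $C_1$. Within each of the two blocks, assign $F_1,F_2,F_3$ in turn, spreading the prescribed number of test values as evenly as possible over the current cells. The four events $C_1=1$ and $F_k=f_k$, $k\le3$, then define 16 cells of size $W^2/8+O(qW)$.

For each subclass, first set $C_i=1$ on half of each cell, rounding down. Correct its joint count with each of the four events inside the cell where only that event holds. Then correct $n_i(1)$ inside the cell where none holds. The corrections are $O(\delta_0W^2+qW)$, so they fit in the cells. The other counts follow by complementation.

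*Correctness.* Given $\boldsymbol c''$, let $D$ be the set of items with $c_i''=1$. Given $\boldsymbol c'$, let $S$ be the set of items outside $D$ with $c_i'=0$. On $D$ and on the dummies, the choice $c_i'=1$ maximises $\Lambda^i$ at every $x$. With that choice, Eqs. (A.6) and (A.7) show that the bracket in Eq. (A.5) is

$$\rho\Big[\frac{|D|+1/2}{k_0+1}+(2x-1)(\mathrm{wt}(S)-1)\Big]+O(q/W).$$

Consequently,

$$\max_{\boldsymbol c':c_1'=1}W^2\log R_1(\boldsymbol c',\boldsymbol c'')=\rho\Big[\frac{|D|+1/2}{k_0+1}-\min_{S\cap D=\emptyset}|\mathrm{wt}(S)-1|\Big]+O(q/W).\tag{A.8}$$

The empty set is always allowed. So the minimum is one if $D$ meets all the sets of weight one, and zero otherwise. The main term is thus at most $-\rho/(2k_0+2)$ if $D$ meets all those sets and $|D|\le k_0$. In every other case it is at least $\rho/(2k_0+2)$. By the choice of $W$, the error term does not change the sign.

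If the cover exists, some $\boldsymbol c''$ with $c_1''=0$ is dominated by no sequence with $c_1'=1$. By finiteness and transitivity, some maximal sequence equals or dominates $\boldsymbol c''$, and its first label must be zero. If no cover exists, every sequence with $c_1''=0$ is dominated. This proves NP-hardness.

Finally, let $\varepsilon:=1/W$. For fixed $\boldsymbol t$, the logarithm of the ratio is a signed sum of $O(q)$ terms $\log(n+st)$, each with $n\ge W^2/4$ and $t\le1$. Passing from $s=1$ to $s=1+\varepsilon$ changes it by $O(q/W^3)$, so Eq. (A.8) also holds for $R_{1+\varepsilon}$. Hence, when no cover exists, $\mathcal M_{1+\varepsilon}$ has no sequence with $c_1=0$. An algorithm as in the statement would therefore solve vertex cover in polynomial time. □

**Proof of Theorem 3.** Treat separately each state $a$ of $C_1$ allowed by the assignment, and let $c_1''=a$.

By the first line of Eq. (4), no sequence with $c_1'=a$ dominates $\boldsymbol c''$ in the relaxed model if and only if each $b=c_i''$, $i\ge2$, satisfies

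$$n_i(a,\neg b)\,g_i(b)\le n_i(a,b)+s.$$

Let $\mathcal A_i$ be the set of states that satisfy this inequality and agree with the assignment. If some $\mathcal A_i$ is empty, discard $a$.

In the second line of Eq. (4), the best choice of $c_i'$ does not depend on $x$. Put

$$Y_i^b(x):=\frac{\max\{n_i(\neg a,b),\ n_i(\neg a,\neg b)\,g_i(b)\}}{n_i(a,b)+x}.$$

Then no sequence with $c_1'=\neg a$ dominates $\boldsymbol c''$ if and only if

$$\inf_{0<x<s}h_a(x)\prod_{i\ge2}Y_i^{c_i''}(x)\le1.\tag{A.9}$$

A minimum commutes with an infimum. So the required extension exists if and only if

$$\inf_{0<x<s}h_a(x)\prod_{i\ge2}\min_{b\in\mathcal A_i}Y_i^b(x)\le1.$$

The difference $Y_i^0-Y_i^1$ has the sign of an affine function of $x$, so it changes sign at most once. These changes cut $(0,s)$ into at most $q$ intervals. On each interval, including its endpoints inside $(0,s)$, a single sequence attains all the minima. It suffices to test Eq. (A.9) on these at most $q$ sequences.

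Convexity follows from the same computation as in [1, 17]. The objective in Eq. (A.9) either vanishes identically, or its logarithm has second derivative

$$\frac{q+m-2}{(n_1(\neg a)+s-x)^2}-\frac{q+m-2}{(n_1(a)+x)^2}+\sum_{k}\frac1{(n_{1k}(a)+x)^2}+\sum_{i\ge2}\frac1{(n_i(a,c_i'')+x)^2}.$$

This is positive, because each of the $q+m-1$ terms in the two sums is at least $(n_1(a)+x)^{-2}$. Likewise, $n_{ik}(b)\le n_i(b)$ implies that $G_i^b(u,s-u)$ is identically zero or log-convex.

In total there are $2(q-1)$ minimisations for the numbers $g_i(b)$ and at most $2q$ for the candidate sequences. Each objective is evaluated in $O(q+m)$ operations, and the candidates are formed in $O(q^2)$ operations. □
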